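# The Quantum Advantage in Binary Teams: A Short Proof of the Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande and Kulkarni studied 256 classes of two-agent static teams with binary observations, actions and hidden state, a win-or-lose cost in each state, and an arbitrary prior. They showed that a class contains an instance with a quantum advantage exactly when it is, up to relabelling, the coordinate-anti-coordinate (CAC) class or the ½-CAC class. We give a short, self-contained proof. If a no-signalling strategy for such a team is optimal and beats classical play, then each agent's action is a fair coin toss. This fact and two averaging bounds eliminate all the other classes. A single entangled strategy then gives an advantage in both surviving classes.

## I. Introduction

Agents who cannot communicate can sometimes lower their expected cost by sharing entanglement instead of common randomness. Deshpande and Kulkarni exhibited this effect in decentralised estimation [1]. In [2, Theorem 5.1] they determined which cost structures allow it within a superstructure of binary teams. These are the structures with a *coordination dilemma*: up to relabelling, one hidden state rewards exactly the mismatched actions, and the other rewards one or both of the matched pairs.

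The proof in [2] sorts the classes by their numbers of nonzero costs, divides them into overlapping, chiral and achiral types, and counts orbits to check that none is missed. Five representative classes are then tested against the non-local vertices of the no-signalling polytope, whose list is imported from [4]. One test rests on a Boolean identity checked by computer. For the converse, the CAC class is quoted from [1], while the ½-CAC class is settled by a table of sixteen policies and a calculation with a partially entangled state. The authors' later supplement [3] retains the elimination procedure and the table.

The proof below needs no vertex list, orbit count, policy table or computer check. The elimination uses only the fact that an optimal no-signalling strategy which beats classical play has uniform marginals. We prove this in one paragraph, by letting each agent take a most probable action.

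That fact is itself known. It follows from the vertex list of Barrett et al. [4], and also from Lal's characterisation of Popescu–Rohrlich boxes, reported in [5]. Our direct argument uses the familiar device of subtracting a local part from a correlation [6]. From [2] we keep the symmetries, the treatment of overlapping costs, the idea of comparing with an average of two deterministic strategies, and, up to scale, the weights of the ½-CAC example. The parity bound for that example is the usual one for the CHSH inequality [7], and its equally spaced measurement angles are as in chained Bell inequalities [8]. None of these results is assumed in the proof.

Sections II and III give the definitions, and Section IV records the symmetries. Section V states the theorem and carries out the elimination. Section VI constructs the quantum strategy.

## II. The Problem Class Superstructure

### A. Team decision problems

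Nature draws $(x,y,w)\in\{0,1\}^3$ from a prior $\mathbb P$. Agent $A$ sees $x$ and takes an action $a\in\{0,1\}$. Agent $B$ sees $y$ and takes an action $b\in\{0,1\}$. The state $w$ is hidden. (In [2] the triple is written $(\xi_A,\xi_B,\xi_W)$.) We view the action pair $ab$ as the cell in row $a$ and column $b$ of a $2\times2$ array.

### B. Problem classes

**Definition 2.1.** Let $M,N\in\{0,-1\}^{2\times2}$. An *instance* of the class $\mathcal C(M,N)$ consists of an arbitrary prior $\mathbb P$ and a number $\chi\ge0$. Its cost is $M_{ab}$ when $w=0$ and $\chi N_{ab}$ when $w=1$.

We describe a class by its *winning sets*
$$W_0=\{ab: M_{ab}=-1\},\qquad W_1=\{ab:N_{ab}=-1\},$$
and an instance by its weights and their totals,
$$p_0(x,y)=\mathbb P(x,y,0),\qquad p_1(x,y)=\chi\,\mathbb P(x,y,1),\qquad t_w=\sum_{x,y}p_w(x,y).$$

**Definition 2.2.** The *CAC class* has $W_0=\{00,11\}$ and $W_1=\{01,10\}$. The *½-CAC class* has $W_0=\{00\}$ and $W_1=\{01,10\}$.

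## III. Decision Strategies and Advantages

### A. Decision strategies

A strategy is a conditional distribution $Q(ab|x,y)$. Its *reward*, the negative of its expected cost, is the linear function
$$G(Q)=\sum_{w,x,y}p_w(x,y)\,Q(W_w|x,y).\tag{1}$$

1. A *deterministic* strategy prescribes actions $a_x$ and $b_y$. Classical strategies are the mixtures of deterministic ones. By linearity, the best classical reward $G^*$ is attained by a deterministic strategy.

2. A *quantum* strategy has the form
$$Q(ab|x,y)=\operatorname{Tr}\big(\rho\,(P^A_a(x)\otimes P^B_b(y))\big).$$
Here $\rho$ is a density matrix on a tensor product of two finite-dimensional Hilbert spaces. For each observation, an agent's two operators are orthogonal projectors that sum to the identity.

3. A strategy is *no-signalling* if the marginal $Q_A(a|x)=\sum_bQ(ab|x,y)$ does not depend on $y$, and the marginal $Q_B(b|y)=\sum_aQ(ab|x,y)$ does not depend on $x$.

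The no-signalling strategies form a compact polytope $\mathcal{NS}$. It contains the deterministic strategies. It also contains the quantum strategies, because the projectors sum to the identity.

### B. Advantages

**Definition 3.1.** An instance has a *quantum advantage* if $G(Q)>G^*$ for some quantum $Q$, and a *no-signalling advantage* if $G(Q)>G^*$ for some $Q\in\mathcal{NS}$. A class *admits* an advantage if at least one of its instances has it.

## IV. Equivalences Between Classes

Consider four involutions on pairs $(M,N)$. The map $\mathsf R$ swaps the rows of both matrices, $\mathsf R'$ swaps their columns, $\mathsf T$ transposes both, and $\mathsf E$ exchanges $M$ with $N$. The *orbit* of a class consists of the classes obtained from it by composing these maps.

**Proposition 4.1.** *If a class admits a quantum advantage, so does every class in its orbit. The same holds for a no-signalling advantage.*

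*Proof.* The maps $\mathsf R$ and $\mathsf R'$ rename one agent's actions, and $\mathsf T$ exchanges the agents. Making the same change in the instance and in the strategy preserves the reward. It also preserves each of the three sets of strategies: in the quantum case, one renames the projectors or swaps the tensor factors.

For $\mathsf E$, note that an instance with an advantage has $t_0+t_1>0$. The instance of $\mathcal C(N,M)$ with $\chi'=1$ and $\mathbb P'(x,y,w)=p_{1-w}(x,y)/(t_0+t_1)$ has reward function $G/(t_0+t_1)$, so it has an advantage of the same kind. ∎

## V. Main Result

**Theorem 5.1.** *For $M,N\in\{0,-1\}^{2\times2}$, the following are equivalent.*

1. *$\mathcal C(M,N)$ admits a quantum advantage.*
2. *$\mathcal C(M,N)$ admits a no-signalling advantage.*
3. *$\mathcal C(M,N)$ is in the orbit of the CAC class or of the ½-CAC class.*

The equivalence of 1) and 3) is the main theorem of [2], and statement 2) is implicit in the proof given there. Since quantum strategies are no-signalling, 1) implies 2). We prove here that 2) implies 3), and in Section VI that 3) implies 1).

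### A. An advantage forces uniform marginals

**Lemma 5.2.** *Suppose that an instance has a no-signalling advantage, and let $Q$ maximise $G$ over $\mathcal{NS}$. Then $Q_A(a|x)=Q_B(b|y)=\frac12$ for all $a,b,x,y$.*

*Proof.* Suppose that some marginal is not uniform. By symmetry, we may take it to be $Q_A(\cdot|0)$. For each $x$, let $a_x$ be a most probable action under $Q_A(\cdot|x)$, so that $Q_A(a_0|0)>\frac12$ and $Q_A(a_1|1)\ge\frac12$. We use the union bound in the form
$$Q(ab|x,y)\ge Q_A(a|x)+Q_B(b|y)-1.\tag{2}$$
For each $y$ there is an action $b_y$ with
$$Q_B(b_y|y)\ge\tfrac12\quad\text{and}\quad Q(a_1b_y|1,y)>0.$$
Indeed, if $Q_B(\cdot|y)$ is not uniform, its more probable action works by (2). If it is uniform, both actions meet the first condition, and one meets the second because $Q_A(a_1|1)>0$. By (2), we also have $Q(a_0b_y|0,y)>0$.

Thus $Q$ is positive wherever the deterministic strategy $\pi$ with actions $a_x,b_y$ is positive. For small $\varepsilon>0$, the array $Q'=(1+\varepsilon)Q-\varepsilon\pi$ is therefore nonnegative. It satisfies the normalisation and no-signalling equations, so $Q'\in\mathcal{NS}$. Since $G(\pi)\le G^*<G(Q)$, we get $G(Q')>G(Q)$, a contradiction. ∎

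### B. Elimination of the other problem classes

**Proposition 5.3.** *A class that admits a no-signalling advantage is in the orbit of the CAC class or of the ½-CAC class.*

*Proof.* Take an instance with an advantage and a maximiser $Q\in\mathcal{NS}$, so that $G(Q)>G^*$. By Lemma 5.2, every row and every column of the array has probability $\frac12$ under each $Q(\cdot|x,y)$.

*Step 1: The winning sets are nonempty and disjoint.* Otherwise, some cell belongs to every nonempty winning set. Always playing that cell maximises each term of (1), which leaves no advantage.

*Step 2: One winning set contains a diagonal, $\{00,11\}$ or $\{01,10\}$.* Otherwise, each winning set has at most one cell from each diagonal, and so lies within a row or a column. Hence $Q(W_w|x,y)\le\frac12$ for all $w,x,y$. Always playing a fixed cell of $W_w$ earns $t_w$, so
$$G(Q)\le\tfrac12(t_0+t_1)\le G^*,$$
a contradiction.

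Applying $\mathsf E$ and $\mathsf R$ as needed, we may now assume that $W_1\supseteq\{01,10\}$. Then $W_0$ contains $00$ or $11$. The map $\mathsf{RR}'$ exchanges these two cells and preserves $\{01,10\}$, so we may also assume that $00\in W_0$. By Proposition 4.1 the relabelled class still admits an advantage, and we choose the instance and $Q$ afresh for it.

Only the cell $11$ remains to be placed. If it is in $W_0$, the class is CAC. If it is in neither winning set, the class is ½-CAC.

*Step 3: The cell $11$ is not in $W_1$.* Otherwise, $W_1$ is the complement of $W_0=\{00\}$. With $c=p_0-p_1$, the reward of any strategy $\tilde Q$ is then
$$G(\tilde Q)=t_1+\sum_{x,y}c(x,y)\,\tilde Q(00|x,y).$$
For $k\in\{0,1\}$, let $\pi_k$ be the deterministic strategy in which $A$ plays $0$ exactly when $x=k$, and $B$ plays $0$ exactly when $c(k,y)>0$. Writing $c^+=\max(c,0)$, we have $G(\pi_k)=t_1+\sum_yc^+(k,y)$. Since $0\le Q(00|x,y)\le\frac12$,
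$$G(Q)\le t_1+\tfrac12\sum_{x,y}c^+(x,y)=\tfrac12\big(G(\pi_0)+G(\pi_1)\big)\le G^*,$$
again a contradiction. ∎

## VI. Proof of Theorem 5.1: Quantum Advantage in CAC and ½-CAC

By Proposition 4.1, it remains to find a quantum advantage in the two classes of Definition 2.2. We treat them together. In both, $W_1=\{01,10\}$ and $00\in W_0\subseteq\{00,11\}$.

Let $x$ and $y$ be independent fair bits, let $w=1-xy$, and let $\chi=1$. Then
$$4G(Q)=Q(W_0|1,1)+\sum_{(x,y)\ne(1,1)}Q(a\ne b\,|x,y).\tag{3}$$

Under a deterministic strategy, each of the four terms is $0$ or $1$. If the last three equal $1$, then $a_1\ne b_0$, $b_0\ne a_0$ and $a_0\ne b_1$. This forces $a_1\ne b_1$, so the first term is $0$. Hence $4G^*\le3$.

For the quantum strategy, let $e_0,e_1$ be the standard basis of $\mathbb C^2$, and put
$$v(\theta)=\cos\theta\,e_0+\sin\theta\,e_1,\qquad \psi=\frac{e_0\otimes e_1-e_1\otimes e_0}{\sqrt2},\qquad\rho=\psi\psi^\dagger.$$
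Let $P^A_a(x)$ project onto $v(\alpha_x+a\pi/2)$ and let $P^B_b(y)$ project onto $v(\beta_y+b\pi/2)$, where
$$(\alpha_1,\beta_0,\alpha_0,\beta_1)=\Big(0,\frac{\pi}{12},\frac{\pi}{6},\frac{\pi}{4}\Big).$$
Since $\langle v(\theta)\otimes v(\varphi),\psi\rangle=\sin(\varphi-\theta)/\sqrt2$, this strategy has
$$Q(00|x,y)=\tfrac12\sin^2(\beta_y-\alpha_x),\qquad Q(a\ne b\,|x,y)=\cos^2(\beta_y-\alpha_x).$$
The difference $\beta_y-\alpha_x$ is $\pi/4$ at $(x,y)=(1,1)$ and $\pm\pi/12$ at the other three pairs. As $00\in W_0$, equation (3) gives
$$4G(Q)\ge\frac14+3\cos^2\frac{\pi}{12}=\frac{7+3\sqrt3}{4}>3\ge4G^*,$$
where the strict inequality holds because $27>25$. Both classes therefore admit a quantum advantage, and Theorem 5.1 is proved. ∎

## VII. Conclusion

In this superstructure, an optimal no-signalling strategy that beats classical play must have uniform marginals. Outside the CAC and ½-CAC orbits, a strategy with uniform marginals does no better than the average of two deterministic strategies. Inside these orbits, a parity constraint limits classical play, and one strategy on a maximally entangled pair of qubits, suitably relabelled, exceeds that limit.
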